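# When does one global estimator of spot volatility serve every functional? The role of price jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which functionals of the realized spot variance path of an Itô semimartingale can be estimated from $n$ equidistant prices, and whether one estimate of the path serves them all. Suppose first that the jumps are unrestricted and that the path has a Skorokhod modulus of polynomial order. Then a functional has a consistent estimator if and only if it is continuous from above in $L^1$, and a single threshold estimator is consistent for all such functionals. Suppose next that the path ranges over a convex set of functions of smoothness $\alpha\le1$, bounded away from zero and infinity, and that the drift and the $r$-th moment of the possibly state dependent jump compensator obey fixed bounds, with $1\le r<2$. If $r>(2\alpha+2)/(2\alpha+1)$, the minimax risk of every functional has the order of its modulus of continuity at distance $n^{r/2-1}$, and one plug-in estimator attains all these risks up to a common factor. For Hölder paths and bounds that are uniform in time, we also find the sharp constant in this distance. If $r$ is below the threshold and the set contains a Hölder ball, every estimator with values in the set loses a power of $n$ on some linear functional.

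---

A global estimator of spot volatility returns a whole function on the observation window. Such estimators have been built from wavelets (Genon-Catalot et al., 1992; Hoffmann et al., 2012) and from Fourier series (Malliavin & Mancino, 2002). Dare & Fengler (2017) use Gabor frames, and remove price jumps with the threshold of Mancini (2009). Their case for global estimation is that one estimate of the path can be inserted into whichever functional is needed later. They name integrated powers, the running maximum and volatility in excess of a threshold, and they appeal to the continuous mapping theorem. Their convergence result is in $L^2$, however, and the last two functionals are not continuous in that norm. Two questions therefore remain. Which functionals can be estimated at all when prices jump? And is anything lost by passing through a single estimate of the path?

Earlier work treats particular families of functionals. Jacod & Rosenbaum (2013) estimate $\int g(\sigma_t^2)\,dt$ efficiently for smooth $g$ and jumps of finite variation, with a bias correction that depends on $g$. Li et al. (2013) give upper bounds for occupation times and, through uniform convergence, for the maximum. For integrated volatility under jumps of activity $r>1$, Jacod & Reiß (2014) prove the lower bound $(n\log n)^{r/2-1}$ and attain it for Lévy processes. Liu (2026) obtains minimax rates for volatility of volatility and leverage under such jumps. In classical nonparametric models, Bickel & Ritov (2003) show that a rate-optimal estimator can be an efficient plug-in for restricted families of linear functionals, but not for all bounded ones.

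We treat arbitrary measurable functionals $\Phi$. Theorem 3.1 concerns consistency. Let the jumps be unrestricted, and let the variance path have a Skorokhod modulus of some unknown polynomial order, which allows rough volatility and volatility jumps. Then $\Phi(\sigma^2)$ has a consistent estimator exactly when $\Phi(g)\to\Phi(f)$ as $g$ tends to $f$ in $L^1$ *from above*. One explicit path estimator is consistent for all these functionals. In this class the minimum of volatility can be estimated, while its maximum and the integrated quarticity cannot. Integrability conditions on the jump compensator replace $L^1$ by $L^p$.

Theorems 4.1 to 4.3 concern minimax risk. The path now ranges over a convex set of functions of smoothness $\alpha\le1$, bounded away from zero and infinity. The drift and the jump activity of order $r\in[1,2)$ obey fixed bounds. If $r>(2\alpha+2)/(2\alpha+1)$, which means $r>3/2$ when $\alpha=1/2$, one plug-in estimator is minimax for every functional, up to a factor that does not depend on the functional. For Hölder paths and bounds that are uniform in time, a single band around the path also gives sharp constants. Below the threshold, and when the set contains a Hölder ball, no estimator with values in the set is optimal for all functionals. We determine the unavoidable loss up to logarithms.

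Both answers rest on the ability of small jumps to imitate a small addition to the variance. In Section 4 the imitation is exact: two different paths produce observations with the same law. The jump compensators in our lower bounds vary with time and, in Section 4, with the price. These bounds are therefore not claims about the smaller class of Lévy jumps.

Several ideas are borrowed. Topological criteria for consistent estimation go back to Le Cam & Schwartz (1960), and one-sided inference for semicontinuous functionals to Donoho (1988). Risk bounds through a modulus of continuity come from optimal recovery (Micchelli & Rivlin, 1977) and from Donoho & Liu (1991); Chen et al. (2018) use them under contamination. The jumps in the first step of Lemma 4.1 adapt the mimicking martingales of Hobson (2016).

Sections 1 and 2 fix the notation for prices and functionals. Section 3 deals with consistency and Section 4 with minimax risk. Examples are worked out in Section 5, and Section 6 lists what remains open. The technical lemmas are proved in Appendix A.

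## 1 Prices

**1.1 Definition** *A model is a filtered probability space carrying a process*

$$X_t=\int_0^t b_s\,ds+\int_0^t\sigma_s\,dW_s+xI_{\{|x|>1\}}*\mu_t+xI_{\{|x|\le1\}}*(\mu-\nu)_t,\qquad t\in[0,1].\tag{1.1}$$

*Here $W$ is a Brownian motion, $b$ is progressively measurable, $\sigma\ge0$ is adapted and càdlàg, and $\mu$ is the jump measure of $X$, with compensator $\nu(dt,dx)=F_t(dx)\,dt$. Almost surely, $\int_0^1\{|b_t|+\int(x^2\wedge1)F_t(dx)\}\,dt<\infty$.*

No independence is assumed. We observe $X$ at the times $t_i=i/n$, $0\le i\le n$, with $n\ge2$. An estimator is a measurable function of these observations.

We call $(t_i,t_{i+1}]$ the $i$-th *cell*. We write $\Delta_iX=X_{t_{i+1}}-X_{t_i}$, and $\tilde X_t=X_t-X_{t_i}$ for $t$ in that cell. The same notation applies to $Z:=\int\sigma\,dW$ and $Y:=X-Z$.

Given $m\le n$, we group consecutive cells into *blocks* $I_1,\dots,I_m$, with $0$ added to $I_1$. Block $I_j$ has $k_j\in\{\lfloor n/m\rfloor,\lceil n/m\rceil\}$ cells, so its length lies between $1/(2m)$ and $2/m$. For a function $g$, the step functions of its cell averages and block averages are $\bar g$ and $\Pi g$. Both operations contract the norm $\|\cdot\|_p$ of $L^p[0,1]$. The letter $K$ denotes constants that may change from line to line. They never depend on $n$ or on the functional.

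Let $\phi\in C^2$ be bounded, with bounded derivatives. For $t$ in the $i$-th cell, Itô's formula gives

$$\phi(\tilde X_t)=\phi(0)+\int_{t_i}^t\Big\{\tfrac12\sigma_s^2\phi''+\mathcal L_s\phi\Big\}(\tilde X_s)\,ds+M_t-M_{t_i},\tag{1.2}$$

where

$$\mathcal L_s\phi(y)=b_s\phi'(y)+\int\{\phi(y+x)-\phi(y)-xI_{\{|x|\le1\}}\phi'(y)\}F_s(dx).$$

The local martingale $M$ has $d\langle M\rangle_s/ds=\sigma_s^2\phi'(y)^2+\int\{\phi(y+x)-\phi(y)\}^2F_s(dx)$ at $y=\tilde X_{s-}$. The same holds for $Y$, with $\sigma$ replaced by zero.

Fix an even $C^2$ function $\chi$ that is nondecreasing on $[0,\infty)$, equals $y^2$ on $[-1,1]$ and is constant outside $[-2,2]$. For $0<u\le1$ put $\chi_u(y)=u^2\chi(y/u)$. With $\phi=\chi_u$, Taylor's formula yields

$$|\mathcal L_s\chi_u|\le Ku|b_s|+K\!\int\min\{x^2,u|x|,u\}F_s(dx),\qquad \frac{d\langle M\rangle_s}{ds}\le Ku^2\Big\{\sigma_s^2+\!\int(x^2\wedge1)F_s(dx)\Big\}.\tag{1.3}$$

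## 2 Functionals

A *path* is a nonnegative càdlàg function on $[0,1]$ that is continuous at $1$. A *functional* on a set $\mathcal V$ of paths is a map $\Phi$ from $\mathcal V$ to a separable metric space with metric $d$. It is assumed measurable for the $\sigma$-algebra generated by the evaluations $f\mapsto f(t)$.

**2.1 Definition** *$\Phi$ is continuous from above in $L^p$ if $\Phi(g_k)\to\Phi(f)$ whenever $f,g_k\in\mathcal V$, $g_k\ge f$ on $[0,1]$ and $\|g_k-f\|_p\to0$.*

**2.2 Definition** *The modulus of $\Phi$ is*
$$\omega_p(\Phi,\epsilon):=\sup\{d(\Phi(f),\Phi(g)):f,g\in\mathcal V,\ \|f-g\|_p\le\epsilon\}.$$

If $\mathcal V$ is convex, cutting the segment from $f$ to $g$ into equal pieces shows that

$$d(\Phi(f),\Phi(g))\le\big(1+\|f-g\|_p/\epsilon\big)\,\omega_p(\Phi,\epsilon).\tag{2.4}$$

## 3 Volatility estimation: consistency

The Skorokhod modulus of a path is

$$w(f,\delta):=\sup_{s\le t\le s'\le s+\delta}\big(|f(t)-f(s)|\wedge|f(s')-f(t)|\big)+\sup_{t\le\delta}|f(t)-f(0)|+\sup_{t\ge1-\delta}|f(t)-f(1)|.$$

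Call $f$ *regular* if $w(f,\delta)=O(\delta^\beta)$ as $\delta\downarrow0$, for some $\beta>0$ that may depend on $f$. Put $q_u(t):=\int(x^2\wedge u)F_t(dx)$.

**3.1 Assumption**

1. $1\le p\le\infty$, and $\mathcal V$ is a set of regular paths that contains all nonnegative $C^\infty$ functions. If $p=\infty$, the elements of $\mathcal V$ are continuous.
2. $\mathcal M_p$ is the class of all models in which, almost surely, $\sigma^2\in\mathcal V$ and $\|q_u\|_p\to0$ as $u\downarrow0$.

**3.1 Remark** For $p=1$ the condition on the jumps always holds, by dominated convergence. For $p<\infty$ it is equivalent to $\|q_1\|_p<\infty$. For $p=\infty$ it holds if all $F_t$ are dominated by one Lévy measure.

Hölder paths of any order are regular. So are, almost surely, the paths of a nonnegative Itô semimartingale with locally bounded characteristics. After localization, the usual product moment bound (Billingsley, 1999, Theorem 10.3) and Doob's inequality give $P(w>x)\le K\delta x^{-4}$ for $x\le1$, and the Borel–Cantelli lemma applies along $\delta=2^{-k}$.

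Take $u=n^{-1/6}$ and $m=\lceil n^{1/12}\rceil$. Let $\hat v_j$ be the sum of $(\Delta_iX)^2I_{\{|\Delta_iX|\le u\}}$ over the cells of $I_j$, divided by the length of $I_j$. Choose nonnegative $C^\infty$ functions $\pi_1,\dots,\pi_m$ with sum one, such that $\pi_j$ vanishes outside $I_j$ and its neighbours. Our estimator is

$$V_n(t):=\sum_{j=1}^m\pi_j(t)\max_{|l-j|\le2}\hat v_l+\frac1{\log n}.\tag{3.5}$$

It is smooth and positive, so it belongs to $\mathcal V$. The maximum and the added margin make it err upwards.

**3.1 Lemma** *Under Assumption 3.1, in every model of $\mathcal M_p$, we have $P(V_n\ge\sigma^2\text{ on }[0,1])\to1$ and $\|V_n-\sigma^2\|_p\to0$ in probability.*

*Proof.* See Appendix A. □

**3.1 Theorem** *Under Assumption 3.1, the following are equivalent for a functional $\Phi$ on $\mathcal V$.*

1. *Some sequence of estimators converges in probability to $\Phi(\sigma^2)$ in every model of $\mathcal M_p$.*
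2. *$\Phi$ is continuous from above in $L^p$.*
3. *$\Phi(V_n)$ converges in probability to $\Phi(\sigma^2)$ in every model of $\mathcal M_p$.*

*Proof.* Clearly 3 implies 1. By Lemma 3.1, every subsequence has a further subsequence along which, almost surely, $V_n\ge\sigma^2$ eventually and $\|V_n-\sigma^2\|_p\to0$. So 2 implies 3.

Suppose that $\hat\Phi_n$ is consistent and that 2 fails. Then there are $f\in\mathcal V$, $\eta>0$, and functions $h\ge0$ of arbitrarily small $L^p$ norm such that $f+h\in\mathcal V$ and $d(\Phi(f+h),\Phi(f))\ge2\eta$. Call these $h$ admissible. We construct one model, with variance path $f$, in which $\hat\Phi_n$ fails.

For $0<\tau\le1$ let $J^{h,\tau}$ be a compound Poisson process with intensity $h(t)/\tau^2$ and equally likely jumps $\pm\tau$. Its vector of $n$ increments has expected squared length $\|h\|_1$, whatever $\tau$ is. As $\tau\to0$, this vector converges in law to the increments of $\int\sqrt h\,dW'$, where $W'$ is a Brownian motion. All processes that we add below are independent.

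Translation is continuous in $L^1(\mathbb R^n)$. Hence, if a random vector has a density, adding to it an independent sequence that converges in law gives a sequence that converges in total variation. Start from $X^0=\int\sqrt f\,dW+C$, where $C$ is a symmetric Cauchy process. This makes all the increment vectors below have densities.

Given $X^{j-1}$ and $n_1<\dots<n_{j-1}$, make three choices in turn.

(a) Choose an admissible $h_j$ with $\|h_j\|_p\le2^{-j}$. Take it so small that, for every $\tau$, adding $J^{h_j,\tau}$ to $X^{j-1}$ changes the law of the observations by at most $2^{-j-3}$ in total variation at each of the sample sizes $n_1,\dots,n_{j-1}$.

(b) The process $X^{j-1}+\int\sqrt{h_j}\,dW'$ has the law of a model in $\mathcal M_p$ with variance path $f+h_j$. Choose $n_j>n_{j-1}$ so that in this model the event $A_j:=\{d(\hat\Phi_{n_j},\Phi(f+h_j))<\eta\}$ has probability at least $7/8$.

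(c) Choose $\tau_j$ so small that $A_j$ has probability at least $3/4$ under $X^j:=X^{j-1}+J^{h_j,\tau_j}$.

Since $\sum\|h_j\|_1\le1$, the jump martingales are summable in $L^2$. Thus $X^j$ converges to a process $X^\infty$ of the form (1.1) with $\sigma^2=f$. It belongs to $\mathcal M_p$, because

$$\|q_u\|_p\le K\sqrt u+\sum_j2^{-j}(1\wedge u\tau_j^{-2})\to0.$$

By (a), the laws of the observations of $X^j$ and $X^\infty$ at sample size $n_j$ differ by at most $1/8$ in total variation. So every $A_j$ has probability at least $5/8$ under $X^\infty$. On $A_j$ we have $d(\hat\Phi_{n_j},\Phi(f))>\eta$, which contradicts consistency. □

**3.2 Remark** Without jumps no estimator has property 3 for all estimable functionals. For continuous prices with bounded drift, realized variance is root-$n$ consistent, so the indicator of $\{\int\sigma^2=c\}$ can be estimated for each $c>0$. A universal estimator $U_n$ would need $P(\int U_n=c)\to1$ when $\sigma^2\equiv c$, for every $c$. For fixed $n$ these laws are equivalent, so this probability is positive for at most countably many $c$.

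## 4 Volatility estimation: minimax risk

**4.1 Assumption** Fix $1\le p\le\infty$, $1\le r<2$, $0<\alpha\le1$, $0<c_-<c_+$ and $A,L>0$.

1. $\mathcal H$ is a nonempty convex set of paths with values in $[c_-,c_+]$. Each $f\in\mathcal H$ satisfies $\|f(\cdot+s)-f\|_{L^p[0,1-s]}\le Ls^\alpha$ for $0<s<1$.
2. $\mathcal M$ is the class of all models in which, almost surely, $\sigma^2\in\mathcal H$, $\|b\|_p\le A$ and $\|a\|_p\le A$, where $a_t:=\int(|x|^r\wedge1)F_t(dx)$.

For $p=\infty$ the paths are Hölder, and the condition on the jumps is that of Jacod & Reiß (2014). For $\alpha p\le1$ the volatility may itself jump. For a functional on $\mathcal H$ define

$$R_n(\Phi;\hat\Phi):=\sup_{\mathcal M}E\,d(\hat\Phi,\Phi(\sigma^2)),\qquad R_n(\Phi):=\inf_{\hat\Phi}R_n(\Phi;\hat\Phi).$$

Put

$$\epsilon_n:=n^{r/2-1},\qquad\rho_n:=n^{-\alpha/(2\alpha+1)},\qquad r_\alpha:=\frac{2\alpha+2}{2\alpha+1},$$

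so that $\rho_n/\epsilon_n=n^{(r_\alpha-r)/2}$. Let $\lambda_n=1$ if $p<\infty$, and $\lambda_n=\log n$ if $p=\infty$.

### 4.1 Jumps that imitate volatility

We first work on one cell, rescaled to unit length. Let $B$ be a standard Brownian motion, $\gamma_t$ the density of $B_t$, and $T_t\phi(y)=E\phi(y+B_t)$. Let $C_b^\infty$ consist of the bounded functions whose derivatives of all orders are bounded. For such $\phi$ put $D_x\phi(y)=\phi(y+x)-\phi(y)-x\phi'(y)$. Then

$$|D_x\phi(y)|\le2|x|^r(\|\phi'\|_\infty+\|\phi''\|_\infty).\tag{4.6}$$

A *kernel* is a measurable family $G(t,y,dx)$ of measures on $\mathbb R\setminus\{0\}$. It gives the intensity of jumps of size $x$ at time $t$ from position $y$. Its *mass* is $\sup_{t,y}G(t,y,\mathbb R)$ and its *cost* is $\sup_{t,y}\int|x|^rG(t,y,dx)$. It is *centred* if both are finite and $\int x\,G(t,y,dx)=0$ for all $t,y$. Write

$$\ell^v_G(\phi):=\int_0^vE\int D_xT_{v-t}\phi(B_t)\,G(t,B_t,dx)\,dt,\qquad\ell_G:=\ell_G^1,\qquad Q(\phi):=\tfrac12E\phi''(B_1).$$

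Finally, put $s_\phi(t,y):=\sup_{x\ne0}|x|^{-r}D_xT_{1-t}\phi(y)$, which is nonnegative, and

$$S(\phi):=\int_0^1E\,s_\phi(t,B_t)\,dt,\qquad\kappa_r:=\inf\{S(\phi)+S(-\phi):\phi\in C_b^\infty,\ Q(\phi)=1\}.\tag{4.7}$$

**4.1 Lemma** *We have $1/48\le\kappa_r<\infty$. Let $\kappa=1/48$, or let $r>1$ and $0<\kappa<\kappa_r$. For all sufficiently small $h>0$ there are centred kernels $G_-,G_+$, of mass at most $Kh$ and cost at most $h/\kappa$, such that*

$$E\phi(B_1)+\ell^1_{G_-}(\phi)=E\phi(B_{1+h})+\ell^{1+h}_{G_+}(\phi),\qquad\phi\in C_b^\infty.\tag{4.8}$$

*Proof.* See Appendix A. □

**4.2 Lemma**  *For $\kappa$ as in Lemma 4.1 there is $\eta_0>0$ with the following property. Let $f,g$ be paths with values in $[c_-,c_+]$ and $\|f-g\|_\infty\le\eta_0$. For every $n$ there are two models, with $\sigma^2=f$ and $\sigma^2=g$, whose observations have the same law. In both,*

$$|b_t|\vee a_t\le(1+K\|f-g\|_\infty)\,\frac{(f\vee g)\,|\bar f-\bar g|}{\kappa\,\epsilon_n\,(\bar f\wedge\bar g)^{2-r/2}}(t).\tag{4.9}$$

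*Proof.* Let $G$ be centred, with mass less than $1/v$. Let $\tau$ be the time at which $\Lambda_t=\int_0^tG(s,B_s,\mathbb R)\,ds$ reaches an independent uniform variable on $(0,1)$. If $\tau\le v$, draw $\xi$ from the normalized measure $G(\tau,B_\tau,\cdot)$. Put $B^G_t=B_t+\xi I_{\{\tau\le t\}}$.

Given $B$, the pair $(\tau,\xi)$ has the subprobability law $G(t,B_t,dx)\,dt$ on $t\le v$. In the filtration generated by $B$ and $B^G$, the process $B$ remains a Brownian motion and the jump has compensator

$$I_{\{t\le\tau\}}(1-\Lambda_t)^{-1}G(t,B_t,dx)\,dt.$$

Since $G$ is centred, $B^G$ is a martingale, and the Markov property of $B$ gives

$$E\phi(B_v^G)-E\phi(B_v)=E\int_0^v\!\!\int\{\phi(B_v+x)-\phi(B_v)\}G(t,B_t,dx)\,dt=\ell_G^v(\phi).$$

By (4.8), $B_1^{G_-}$ and $B_{1+h}^{G_+}$ therefore have the same law.

We use independent copies of this construction on the different cells. Take a cell on which, say, $\bar f\le\bar g$, and set $v=\bar f/n$ and $h=\bar g/\bar f-1\le\|f-g\|_\infty/c_-$. If $h=0$, use no jumps. Otherwise let $\tilde X_t$ be $\sqrt v\,B^{G_-}$ at time $v^{-1}\int_{t_i}^tf$ in the first model, and $\sqrt v\,B^{G_+}$ at time $v^{-1}\int_{t_i}^tg$ in the second.

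The variance paths are $f$ and $g$, and the increments have the same law. In both models,

$$\int|x|^rF_t(dx)\le(1+Kh)\,(f\vee g)(t)\,v^{r/2-1}h/\kappa,$$

which is at most the right side of (4.9). This integral bounds $a_t$. It also bounds $|b_t|=|\int xI_{\{|x|>1\}}F_t(dx)|$, because $r\ge1$. □

Whenever these two models belong to $\mathcal M$, the triangle inequality gives

$$d(\Phi(f),\Phi(g))\le2R_n(\Phi).\tag{4.10}$$

### 4.2 Rates

Take $m=\lceil n^{1/(2\alpha+1)}\rceil$. Let $\hat\varphi$ be the step function whose value on $I_j$ is the average of $\cos(\sqrt n\,\Delta_iX)$ over the cells of $I_j$. Statistics of this form were introduced by Todorov & Tauchen (2012) and used locally by Jacod & Todorov (2014).

Fix a sequence that is dense in $\mathcal H$ for $\|\cdot\|_p$. Let $\hat V_n$ be its first element $f$ for which $\|e^{-f/2}-\hat\varphi\|_p$ is within $1/n$ of the infimum over $\mathcal H$. This estimator does not depend on $r$ or $A$.

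**4.3 Lemma** *Under Assumption 4.1, uniformly over $\mathcal M$,*

$$E\|\hat V_n-\sigma^2\|_p\le K(\epsilon_n+\lambda_n\rho_n),\qquad P\big(\|\hat V_n-\sigma^2\|_p>K(\epsilon_n+\rho_n\log n)\big)\le2n^{-2}.$$

*Proof.* See Appendix A. □

**4.1 Theorem** *Under Assumption 4.1 there is a constant $K$ such that, for every $n$ and every functional $\Phi$ on $\mathcal H$,*

$$K^{-1}\omega_p(\Phi,\epsilon_n)\le R_n(\Phi)\le R_n(\Phi;\Phi(\hat V_n))\le K\big(1+\lambda_nn^{(r_\alpha-r)/2}\big)\,\omega_p(\Phi,\epsilon_n).\tag{4.11}$$

*In particular, if $r>r_\alpha$, or if $r=r_\alpha$ and $p<\infty$, then $\Phi(\hat V_n)$ is minimax for every $\Phi$, up to a factor that depends on neither $\Phi$ nor $n$.*

*Proof.* The upper bound follows from (2.4) and Lemma 4.3.

For the lower bound, let $f,g\in\mathcal H$ with $\|f-g\|_p\le\epsilon_n$. Cut the segment between them into $k\ge c_+/\eta_0$ equal pieces, and apply Lemma 4.2 with $\kappa=1/48$ to the endpoints of each piece. The right side of (4.9) then has $L^p$ norm at most $K/k$. Fix $k$ so that this is at most $A$. All the models then belong to $\mathcal M$, and (4.10) gives $d(\Phi(f),\Phi(g))\le2kR_n(\Phi)$. □

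**4.1 Remark** For integrated volatility, the lower bound $\epsilon_n$ exceeds the rate of Jacod & Reiß (2014) by a logarithmic factor. There is no conflict: their matching upper bound is for Lévy processes, whereas the jumps of Lemma 4.2 depend on the price.

### 4.3 Sharp constants

At the level of constants, the natural scale is $\sigma^r$. Put

$$\omega^*(\Phi,e):=\sup\{|\Phi(f)-\Phi(g)|:f,g\in\mathcal H,\ \|f^{r/2}-g^{r/2}\|_\infty\le e\},\qquad e_n:=\tfrac r2\,\kappa_rA\,\epsilon_n.$$

**4.2 Theorem** *Let Assumption 4.1 hold with $p=\infty$ and $r>r_\alpha$, and let $0<\eta<1$. There are an integer $n_0$ and nonempty sets $\mathcal B_n\subset\mathcal H$, computed from the observations, with the following property. For all $n\ge n_0$ and all bounded real functionals $\Phi$, the estimator $\hat\Phi_n=\frac12(\sup_{\mathcal B_n}\Phi+\inf_{\mathcal B_n}\Phi)$ satisfies*

$$\tfrac12\,\omega^*(\Phi,(1-\eta)e_n)\le R_n(\Phi)\le R_n(\Phi;\hat\Phi_n)\le\tfrac{1+\eta}2\,\omega^*(\Phi,(1+\eta)e_n).$$

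*Plugging in any estimator with values in $\mathcal B_n$ gives a risk of at most twice the right side.*

*Proof.* We begin with the lower bound. If $\|f^{r/2}-g^{r/2}\|_\infty\le(1-\eta)e_n$, the mean value theorem gives

$$|f-g|\le(1-\eta)\kappa_rA\,\epsilon_n(f\vee g)^{1-r/2}.$$

On any one cell, all values of $f$ and $g$ agree up to a factor $1+o(1)$, uniformly over such pairs. The right side of (4.9) is thus at most $(1+o(1))(1-\eta)A\kappa_r/\kappa$. With $\kappa=(1-\eta/2)\kappa_r$, this is below $A$ for large $n$, and (4.10) applies.

For the upper bound, choose $\phi$ with $Q(\phi)=1$ and $S(\phi)+S(-\phi)\le(1+\eta/2)\kappa_r$. Since $r>r_\alpha$, the quantities $n^{-1/2}$, $n^{-\alpha}$ and $\rho_n\log n$ are all $o(\epsilon_n)$. All remainders below are bounded by deterministic sequences, uniformly over $\mathcal M$.

Fix $v\in[c_-,c_+]$ and a cell $i$, and write $E_i=E(\cdot\mid\mathcal F_{t_i})$. We work on the event $|\sigma^2_{t_i}-v|\le K_1\epsilon_n$, where $K_1$ is a fixed constant. For $t=t_i+s/n$ with $0\le s\le1$, put

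$$y_s=\sqrt{n/v}\,(X_t-X_{t_i}),\qquad B_s=\sqrt n\,(W_t-W_{t_i}).$$

Itô's formula for $T_{1-s}\phi(y_s)$ gives

$$E_i\phi(y_1)-E\phi(B_1)=E_i\!\int_0^1\!\Big\{\frac{\sigma_t^2-v}{2v}T_{1-s}\phi''(y_s)+\frac1n\!\int_{|x|\le1}\!\!D_{x\sqrt{n/v}}\,T_{1-s}\phi(y_s)F_t(dx)\Big\}ds+O(n^{-1/2}).$$

The second term in braces lies between $-A\epsilon_nv^{-r/2}s_{-\phi}(s,y_s)$ and $A\epsilon_nv^{-r/2}s_\phi(s,y_s)$.

Next, $E_i(|y_s-B_s|\wedge1)=o(1)$. Indeed, the continuous martingale part of $y-B$ is $O(\epsilon_n)$ in $L^2$, and the drift is $O(n^{-1/2})$. A jump of $X$ larger than one has probability at most $A/n$. Among the other compensated jumps of $y$, those of size at most one contribute $O(\epsilon_n^{1/2})$ in $L^2$, and the rest contribute $O(\epsilon_n)$ in $L^1$.

By (4.6), applied to $T_{1-s}\phi$ and to its derivative, the functions $s_{\pm\phi}(s,\cdot)$ are bounded and Lipschitz, uniformly in $s$. So is $T_{1-s}\phi''$. We may therefore replace $y_s$ by $B_s$, which gives

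$$E_i\phi(y_1)-E\phi(B_1)=\frac{\sigma_{t_i}^2-v}{v}+A\epsilon_nv^{-r/2}\vartheta+o(\epsilon_n),\qquad-S(-\phi)\le\vartheta\le S(\phi).\tag{4.12}$$

Let $U_j(v)$ be the average of $\phi(\sqrt{n/v}\,\Delta_iX)-E\phi(B_1)$ over the cells of $I_j$. Restrict $v$ to a grid in $[c_-,c_+]$ with spacing $1/n$. By the Azuma–Hoeffding inequality, outside an event of probability $Kn^{-2}$, every $U_j(v)$ is within $K\rho_n\sqrt{\log n}$ of the average of its conditional means.

Let $v_j$ be a grid point nearest to the value of $\hat V_n$ at the midpoint of $I_j$. By Lemma 4.3, for a suitable $K_1$ we have $|\sigma_t^2-v_j|\le K_1\epsilon_n$ on every $I_j$, outside an event of probability $2n^{-2}$. On $I_j$ define

$$\hat s:=v_j^{r/2}+\frac r2\,v_j^{r/2}U_j(v_j)-\frac r4\,A\epsilon_n\{S(\phi)-S(-\phi)\},$$

rounded to a multiple of $1/n$. Outside the two exceptional events, (4.12) and a Taylor expansion of $x^{r/2}$ at $v_j$ give, for large $n$,

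$$\|\hat s-\sigma^r\|_\infty\le\frac r4A\epsilon_n\{S(\phi)+S(-\phi)\}+o(\epsilon_n)\le\frac{1+\eta}2\,e_n.$$

Let $\mathcal B_n=\{f\in\mathcal H:\|f^{r/2}-\hat s\|_\infty\le(1+\eta)e_n/2\}$, or $\mathcal B_n=\mathcal H$ if that set is empty. It takes countably many values, so $\hat\Phi_n$ is measurable.

With probability at least $1-Kn^{-2}$, the band contains $\sigma^2$, and the error of $\hat\Phi_n$ is then at most $\frac12\omega^*(\Phi,(1+\eta)e_n)$. On the same event the error of a plug-in is at most twice this. In all cases both errors are at most $Kn\,\omega^*(\Phi,e_n)$, by the argument for (2.4). Taking expectations completes the proof. □

### 4.4 Less active jumps

For $r<r_\alpha$, the power of $n$ in (4.11) cannot be improved. For bounded measurable $\psi$ write $\Phi_\psi(f)=\int_0^1\psi f$.

**4.3 Theorem** *Let Assumption 4.1 hold with $r<r_\alpha$. Suppose that, for some $c_0,L_0>0$, the set $\mathcal H$ contains every $f$ with $\|f-c_0\|_\infty\le L_0$ and $|f(t)-f(s)|\le L_0|t-s|^\alpha$. Let $U_n$ be any estimators with values in $\mathcal H$. For each large $n$ there is a $\psi$ such that*

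$$R_n(\Phi_\psi;\Phi_\psi(U_n))\ge K^{-1}n^{(r_\alpha-r)/2}(\log n)^{-3}R_n(\Phi_\psi)>0.$$

*There are also one fixed $\psi$ and a $\beta>0$ for which the ratio of these two risks exceeds $n^\beta$ infinitely often.*

*Proof.* We first show that

$$R_n(\Phi_\psi)\le K\|\psi\|_\infty\epsilon_n\log n+K\|\psi-\bar\psi\|_\infty n^{-\alpha}.\tag{4.13}$$

Take $u=n^{-1/2}\log n$ and the estimator $\sum_i\bar\psi_i\chi_u(\Delta_iX)$, where $\bar\psi_i$ is the value of $\bar\psi$ on cell $i$. By (1.2), its error is

$$\int\bar\psi\{\tfrac12\chi_u''(\tilde X)-1\}\sigma^2dt+\int\bar\psi\,\mathcal L_t\chi_u(\tilde X)\,dt+\int\bar\psi\,dM+\int(\bar\psi-\psi)(\sigma^2-\overline{\sigma^2})\,dt.$$

The last term accounts for the second term of (4.13). Since $\min\{x^2,u|x|,u\}\le u^{2-r}(|x|^r\wedge1)$, the bounds (1.3) show that the two middle terms have expected absolute value at most $K\|\psi\|_\infty u^{2-r}$.

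The first integrand is at most $K\|\psi\|_\infty I_{\{|\tilde X_t|>u\}}$ in absolute value. Moreover,

$$P(|\tilde X_t|>u)\le2e^{-nu^2/(8c_+)}+4u^{-2}E\chi_u(\tilde Y_t),$$

and (1.2) and (1.3) for $Y$ give $\int_0^1E\chi_u(\tilde Y_t)\,dt\le Ku^{2-r}/n$. So the first term obeys the same bound as the middle ones. As $u^{2-r}\le K\epsilon_n\log n$, this proves (4.13).

We next find, for large $n$, a $\psi=\bar\psi$ with $\|\psi\|_\infty=1$ and

$$R_n(\Phi_\psi;\Phi_\psi(U_n))\ge K^{-1}\rho_n(\log n)^{-2}.\tag{4.14}$$

Let $\delta$ be the largest even multiple of $1/n$ with $n\delta^{2\alpha+1}\le(\log n)^{-4}$, and let $N=\lfloor1/\delta\rfloor$. For $\theta\in\{-1,1\}^N$ and $t\in((j-1)\delta,j\delta]$, put

$$f_\theta(t)=c_0+\frac{L_0\delta^\alpha}{2\pi}\,\theta_j\sin\frac{2\pi t}\delta,$$

with $f_\theta=c_0$ elsewhere. Then $f_\theta\in\mathcal H$. Let $\psi_\theta=\operatorname{sgn}(f_\theta-c_0)$, which is almost everywhere constant on each cell. We have $\Phi_{\psi_\theta}(f_\theta)\ge L_0\delta^\alpha/(2\pi^2)$. For any $g\in\mathcal H$,

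$$\Phi_{\psi_\theta}(g)=\sum_j\theta_jd_j(g),\qquad d_j(g):=\int_{(j-1)\delta}^{(j-1/2)\delta}\{g(t)-g(t+\delta/2)\}\,dt,\qquad\sum_j|d_j(g)|\le L\delta^\alpha.$$

Draw $\theta$ uniformly and let $X=\int\sqrt{f_\theta}\,dW$. The posterior mean of $\theta_j$ is $\tanh(\Lambda_j/2)$, where $\Lambda_j$ is its log-likelihood ratio. Given $\theta$,

$$2\theta_j\Lambda_j=\sum_i\{z_i-\log(1+z_i)+z_i(N_i^2-1)\}.$$

The sum has $n\delta$ terms, the $N_i$ are independent standard normal variables, and $1+z_i$ is the ratio of the true variance of the $i$-th increment to its variance under the opposite sign. Thus $\sum z_i^2\le K(\log n)^{-4}$.

Since $Ee^{z(N_i^2-1)}\le e^{2z^2}$ for $|z|\le1/4$, we get $E\exp\{|\Lambda_j|(\log n)^2/K\}\le K$. Hence $E\max_j|\Lambda_j|\le K/\log n$, and so $|E\Phi_{\psi_\theta}(U_n)|\le K\delta^\alpha/\log n$. For some $\theta$ the expected error is therefore at least $\delta^\alpha/K$, which gives (4.14).

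The first claim follows from (4.13) and (4.14); the risk $R_n(\Phi_\psi)$ is positive by Theorem 4.1. For the second claim, $\psi\mapsto\rho_n^{-1}(\log n)^3R_n(\Phi_\psi;\Phi_\psi(U_n))$ is a sequence of continuous seminorms on $L^\infty$. Their norms are unbounded by (4.14). By the uniform boundedness principle, the sequence is unbounded at one $\psi$. The right side of (4.13) is smaller than $\rho_n$ by a power of $n$, and the claim follows. □

## 5 Examples

We return to the functionals named by Dare & Fengler (2017). Call $\Phi$ *estimable* if it satisfies the conditions of Theorem 3.1.

**5.1 Corollary** *Let Assumption 3.1 hold, and let $q,c>0$.*

1. *$\int_0^1\sigma_t^q\,dt$ is estimable if and only if $q\le2p$.*
2. *$\sup_t\sigma_t^2$ is estimable if and only if $p=\infty$, while $\inf_t\sigma_t^2$ is estimable for every $p$.*
3. *For every $p$, $\int_0^1\sigma_tI_{\{\sigma_t\ge c\}}dt$ is estimable and $\int_0^1\sigma_tI_{\{\sigma_t>c\}}dt$ is not.*
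4. *For no $p$ can one decide consistently whether $\sigma$ is constant, or whether $\sigma\equiv0$.*

*Proof.* We check continuity from above.

1. For $q\le2p$ the functional is continuous in $L^p$. For $q>2p$, add to $f=0$ a smooth bump of height $k$ and width $k^{-q/2}$.
2. The supremum is continuous for $p=\infty$, and narrow bumps of height one rule out $p<\infty$. If $g_k\to f$ from above, then $\inf g_k\ge\inf f$. Also, $\limsup_k\inf g_k$ is at most the average of $f$ over any interval, and these averages come arbitrarily close to $\inf f$.
3. The function $x\mapsto\sqrt x\,I_{\{x\ge c^2\}}$ is right-continuous. Almost everywhere convergence along subsequences and uniform integrability give the first claim. For the second, take $f=c^2$ and $g_k=c^2+1/k$.
4. Take $f=0$ and $g_k(t)=t/k$. □

In item 3 the functions $h_j$ in the proof of Theorem 3.1 are constant. That impossibility therefore holds already among Lévy processes.

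**5.2 Corollary** *Let Assumption 4.1 hold with $r>r_\alpha$, and let $\mathcal H$ consist of all $f:[0,1]\to[c_-,c_+]$ with $|f(t)-f(s)|\le L|t-s|^\alpha$.*

1. *Each integrated power $\int_0^1\sigma_t^q\,dt$, $q>0$, has minimax risk of order $\epsilon_n$.*
2. *The running maximum $t\mapsto\sup_{s\le t}\sigma_s^2$, with the uniform distance, has minimax risk of order $\epsilon_n^{\alpha/(\alpha+1/p)}$.*
3. *If $p=\infty$, then $\int_0^1\sigma_t^2\,dt$, $\sup_t\sigma_t^2$ and $\sigma_{t_0}^2$ for any fixed $t_0$ all have minimax risk $(\frac12+o(1))\,\kappa_rA\,c_+^{1-r/2}\,n^{r/2-1}$.*

*The single estimator $\hat V_n$ attains all these rates.*

*Proof.* Integrated powers are Lipschitz in $L^1$ on $\mathcal H$, and constant paths give the matching lower bound on the modulus.

If $f,g\in\mathcal H$ and $\|f-g\|_\infty=x$, then $|f-g|\ge x/2$ on an interval of length $x^{1/\alpha}/K$. So $x\le K\|f-g\|_p^{\alpha/(\alpha+1/p)}$. The paths $c_-$ and $c_-+(x-Lt^\alpha)_+$ show that the modulus of the running maximum has exactly this order.

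The functionals in item 3 are 1-Lipschitz in the uniform norm and equal $c$ at the constant path $c$. For small $e$ their modulus is thus $\omega^*(\Phi,e)=c_+-(c_+^{r/2}-e)^{2/r}\sim\frac2rc_+^{1-r/2}e$. Now apply Theorems 4.1 and 4.2. □

## 6 Conclusion

In the classes studied here, price jumps decide whether one global estimator can serve every functional. With unrestricted jumps and regular paths, an estimator that approaches the variance from above is consistent for every functional that can be estimated consistently. On the bounded convex classes of Section 4, one estimator is minimax for every functional once the jump activity exceeds $(2\alpha+2)/(2\alpha+1)$. Below that level this fails whenever the class contains a Hölder ball.

Some questions remain open. For $p=\infty$ and $r=r_\alpha$, Theorem 4.1 leaves a factor $\log n$. The constant $\kappa_r$ is given by the variational problem (4.7), for which we have no closed form. We have not characterized the estimable functionals when the jumps are known to be Lévy, nor treated microstructure noise.

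# Appendices

## A Proofs

*Proof of Lemma 3.1.* The paths of $\sigma$ are bounded. Truncating $\sigma$ and using the Burkholder–Davis–Gundy inequality with eighth moments shows that $\Omega_n=\{\sup_t|\tilde Z_t|\le n^{-1/3}\}$ has probability tending to one. We work on $\Omega_n$ with $n\ge64$, so that $n^{-1/3}\le u/2$.

The process $Y$ is the sum of a finite variation process and a locally square integrable martingale. Localization and Doob's inequality therefore give

$$\Sigma_n:=\sum_i\ \sup_{t\in(t_i,t_{i+1}]}\tilde Y_t^2=O_P(1).$$

Since $[Y,Z]=0$, integration by parts yields

$$(\Delta_iZ)^2+2\Delta_iZ\,\Delta_iY=\int_{t_i}^{t_{i+1}}\big(\sigma_t^2\,dt+2\tilde Z_t\,dX_t+2\tilde Y_{t-}\,dZ_t\big).$$

The suprema of the integrals, with respect to a given semimartingale, of predictable processes bounded by one form a set that is bounded in probability. So $\int\tilde Z\,dX$ is $O_P(n^{-1/3})$, uniformly in time. The integral $\int\tilde Y_-\,dZ$ has quadratic variation at most $\sup_t\sigma_t^2\,\Sigma_n/n$. By Lenglart's inequality it is uniformly $O_P(n^{-1/2})$.

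A cell rejected by the threshold has $|\Delta_iY|>u/2\ge|\Delta_iZ|$. Over all rejected cells, the absolute values of the left side above add up to at most $6n^{-1/3}u^{-1}\Sigma_n=O_P(n^{-1/6})$.

An accepted cell has $|\Delta_iY|\le2u$, so $0\le(\Delta_iY)^2\le4\chi_u(\Delta_iY)$. By (1.2), (1.3) and Lenglart's inequality, the sum of $\chi_u(\Delta_iY)$ over $I_j$ is at most $K\int_{I_j}q_u+O_P(u)$, uniformly in $j$.

Now expand $(\Delta_iX)^2$ and divide by the block length. There is $\xi_n=O_P(n^{-1/12})$ such that, on every $I_j$,

$$-\xi_n\le\hat v_j-\Pi\sigma^2\le K\,\Pi q_u+\xi_n.\tag{A.15}$$

Let $t\in I_k$ and $w=w(\sigma^2,6/m)$. By (3.5),

$$\max_{|l-k|\le1}\hat v_l\le V_n(t)-1/\log n\le\max_{|l-k|\le3}\hat v_l.$$

Suppose $1<k<m$. If $|\sigma_s^2-\sigma_t^2|>w$ for some $s\in I_{k-1}$, then $|\sigma^2_{s'}-\sigma_t^2|\le w$ for all $s'\in I_{k+1}$. So $\sigma^2$ has average at least $\sigma_t^2-w$ on one of these two blocks. For $k=1$ or $k=m$, its average on $I_k$ is at least $\sigma_t^2-2w$. Hence

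$$V_n\ge\sigma^2+1/\log n-2w-\xi_n.$$

Regularity gives $w\log n\to0$ almost surely, and the first claim follows.

In the other direction,

$$V_n(t)-\sigma_t^2\le\sup_{|s-t|\le8/m}|\sigma_s^2-\sigma_t^2|+Km\int_{|s-t|\le8/m}q_u(s)\,ds+\xi_n+\frac1{\log n}.$$

The first term is bounded and tends to zero at every continuity point of $\sigma^2$, uniformly so if $\sigma^2$ is continuous. It therefore tends to zero in $L^p$. The second term has norm at most $K\|q_u\|_p\to0$, by Young's inequality. □

*Proof of Lemma 4.1.* **Step 1: an explicit kernel.** Fix $0<\delta\le1$. For $1/2\le t\le1$ put

$$\zeta_t=2\{\gamma_{t+h}-\gamma_t-(1-\delta)\tfrac h2\gamma_t''\}.$$

This function is even and has integral zero, and

$$\frac{\zeta_t(y)}{2\gamma_t(y)}=\sqrt{\frac t{t+h}}\exp\Big\{\frac{hy^2}{2t(t+h)}\Big\}-1-(1-\delta)\frac h{2t}\Big(\frac{y^2}t-1\Big).$$

The right side is convex in $y^2$. Its slope at zero is positive once $(1+2h)^{-3/2}>1-\delta$, and its value at zero is at least $-\delta h$. So, for small $h$, $\zeta_t$ is negative exactly on an interval $(-y_t,y_t)$, and its negative part satisfies $\zeta_t^-\le2\delta h\gamma_t$.

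Let $\varpi_t=\zeta_t^+/\int\zeta_t^+$ and $m_t=\int|z|\varpi_t(z)\,dz\ge y_t$. Define $G^{\delta,h}$ to vanish for $t\notin[1/2,1]$. Otherwise it jumps from $y$, at rate $\zeta_t^-(y)/\gamma_t(y)$, to a point $z$ with density

$$\varpi_t(z)\{1+y\operatorname{sgn}(z)/m_t\}.$$

This density has mean $y$. Since $\zeta_t^-$ is even, the term in $y$ vanishes on averaging. Hence

$$E\int D_xT_{1-t}\phi(B_t)\,G^{\delta,h}(t,B_t,dx)=\int\zeta_t\,T_{1-t}\phi.$$

Integrating over $t$ gives

$$\ell_{G^{\delta,h}}(\phi)=E\phi(B_{1+h})-E\phi(B_1)-(1-\delta)hQ(\phi).\tag{A.16}$$

As $h\to0$, $\zeta_t/h\to\delta\gamma_t''$ in $L^1((1+z^2)dz)$, uniformly in $t$. So $\int z^2\varpi_t$ tends uniformly to $t\{3+2P(B_1>1)/\gamma_1(1)\}\le5$. Since $|z-y|\le2|z|$, the jump has second moment at most $24$ for small $h$, and hence $r$-th moment at most $24$. Thus $G^{\delta,h}$ is centred, with mass at most $2\delta h$ and cost at most $48\delta h$.

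The choice $G_-=G^{1,h}$, $G_+=0$ settles the case $\kappa=1/48$. It also gives $hQ(\phi)+o(h)\le48hS(\phi)$, whence $\kappa_r\ge1/48$. Finiteness of $\kappa_r$ follows from (4.6). From now on $r>1$.

**Step 2: duality.** Consider the measures on $[0,1]\times\mathbb R\times(\mathbb R\setminus\{0\})$ whose $(t,y)$-marginal is at most $\gamma_t(y)\,dt\,dy$. They form a convex, vaguely compact set. By disintegration, they are the measures $|x|^rH(t,y,dx)\gamma_t(y)\,dt\,dy$ with $H$ a kernel of cost at most one.

The number $\ell_H(\phi)$ is the integral of $|x|^{-r}D_xT_{1-t}\phi(y)$ against this measure. The integrand is bounded and continuous. Because $1<r<2$, it tends to zero as $x\to0$ or $|x|\to\infty$, uniformly in $(t,y)$. The $y$-marginals are uniformly tight. So $\ell_H(\phi)$ is vaguely continuous.

The differences $\ell_H-\ell_{H'}$ therefore form a convex set of linear forms on $C_b^\infty$ that is compact for pointwise convergence. Its support function is $S(\phi)+S(-\phi)$, since near-maximizers $x$ can be chosen measurably among the rationals. By (4.7), $\kappa_rQ(\phi)\le S(\phi)+S(-\phi)$ for all $\phi$. The Hahn–Banach theorem now gives kernels $H,H'$ of cost at most one with $\ell_H-\ell_{H'}=\kappa_rQ$.

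**Step 3: centred kernels.** Fix $0<\theta<1$. For $t\le\theta$, replace $H(t,y,\cdot)$ by $\theta^{-r/2}$ times the image of $H(t/\theta,y/\sqrt\theta,\cdot)$ under $x\mapsto\sqrt\theta\,x$. For $t>\theta$, replace it by zero. Do the same with $H'$. The costs remain at most one. The identity of Step 2, applied to $(T_{1-\theta}\phi)(\sqrt\theta\,\cdot)$, shows that now

$$\ell_H-\ell_{H'}=\theta^{2-r/2}\kappa_rQ.$$

Restrict $H$ to $\{t>1/k,\ |x|>1/k\}$. The restriction has mass at most $k^r$, and its first moment is at most $k^{r-1}$ in absolute value. Cancel that first moment by adding an atom at $k^{-2}$ or $-k^{-2}$. The atom costs at most $k^{1-r}$. Call the resulting centred kernel $H_k$, and define $H_k'$ likewise.

Put $\theta'=(1+\theta)/2$. For any kernel $G$ of finite cost that vanishes after time $\theta$, Fubini's theorem gives $\ell_G(\phi)=\int\Xi_G\,T_{1-\theta'}\phi$, where

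$$\Xi_G(z)=\int_0^\theta\!\!\int\gamma_t(y)\int D_x[\gamma_{\theta'-t}(z-\cdot)](y)\,G(t,y,dx)\,dy\,dt.$$

As a function of $z$, the innermost integrand has zero integral and zero first moment. Its norm in $L^1((1+|z|^r)dz)$ is at most $K(1+|y|^r)|x|^r$, with $K$ depending on $\theta$. This follows from Taylor's formula for $|x|\le1$, and term by term for $|x|>1$. By dominated convergence,

$$\Xi:=\Xi_H-\Xi_{H'}-\Xi_{H_k}+\Xi_{H_k'}$$

tends to zero in that norm as $k\to\infty$.

If $\Xi\ne0$, we correct for it. Its positive and negative parts have the same integral $J$ and the same barycentre $\bar z$. Define kernels $C^\pm$ that act only for $\theta'<t\le1$ and $|y|\le1$. There they jump at rate $J/\{(1-\theta')\gamma_t(y)\}$. With probability one half they land at $2y-\bar z$, and otherwise at a point with density $T_{t-\theta'}\Xi^\pm/J$. Jumps of size zero are discarded.

Both kernels are centred. By Jensen's inequality their costs are at most $K\int(1+|z|^r)|\Xi|\,dz$, which tends to zero. Their common parts cancel, so that

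$$\ell_{C^+}(\phi)-\ell_{C^-}(\phi)=\int\Xi\,T_{1-\theta'}\phi.$$

Consequently $\ell_{H_k+C^+}-\ell_{H_k'+C^-}=\theta^{2-r/2}\kappa_rQ$, and both kernels have cost at most $1+o(1)$ as $k\to\infty$.

Let $\kappa<\kappa'<\kappa_r$. Take $\theta$ close to one, then $k$ large, and normalize. We obtain centred kernels $G,G'$ of cost at most $1/\kappa'$ that vanish for $t\le1/k$ and satisfy $\ell_G-\ell_{G'}=Q$.

**Step 4: the exact identity.** Choose $\delta$ with $1/\kappa'+48\delta\le1/\kappa$. Put

$$G_-=(1-\delta)hG+G^{\delta,h},\qquad G_+(t,y,\cdot)=(1-\delta)h\,\frac{\gamma_{t-h}(y)}{\gamma_t(y)}\,G'(t-h,y,\cdot),$$

with $G_+=0$ for $t\le h+1/k$. The ratio of densities is at most $\sqrt{1+kh}$, so the bounds on mass and cost hold for small $h$. A shift of time gives $\ell_{G_+}^{1+h}=(1-\delta)h\,\ell_{G'}$. Together with (A.16), this proves (4.8). □

*Proof of Lemma 4.3.* On cell $i\ge1$ let $v_t$ be the average of $\sigma^2$ over the preceding cell, and on cell $0$ let $v_t=c_-$. Apply (1.2) to $\phi(y)=\cos(\sqrt n\,y)$, for which $|\mathcal L_t\phi|\le n\epsilon_n(|b_t|+2a_t)$. Multiply by $\exp\{-nv_t(t_{i+1}-t)/2\}\le1$ and integrate by parts. This gives

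$$\big|\cos(\sqrt n\,\Delta_iX)-e^{-v_{t_{i+1}}/2}-\Delta_iN\big|\le n\int_{t_i}^{t_{i+1}}\big\{\tfrac12|\sigma_t^2-v_t|+\epsilon_n(|b_t|+2a_t)\big\}dt.$$

Here $N$ is a local martingale with jumps bounded by $2$ and $d\langle N\rangle_t\le n(c_++4\epsilon_na_t)\,dt$.

Since $e^x-1-x\le x^2$ for $|x|\le1$, the process $\exp(\theta N-\theta^2\langle N\rangle)$ is a supermartingale for $|\theta|\le1/2$. Use it on $I_j$ with $\theta=\pm\frac12k_j^{-1/2}$. The increment $N(I_j)$ then satisfies

$$k_j^{-1}|N(I_j)|\le k_j^{-1/2}\big(\tfrac12c_++2\epsilon_n\Pi a+2\xi_j\big),$$

where $\xi_j\ge0$ and $P(\xi_j>x)\le2e^{-x}$. Let $\xi$ be the step function with values $\xi_j$. Since $k_j^{-1/2}\le K\rho_n$,

$$|\hat\varphi-e^{-\sigma^2/2}|\le|\Pi e^{-\sigma^2/2}-e^{-\sigma^2/2}|+\Pi|\sigma^2-v|+\epsilon_n\Pi(|b|+4a)+K\rho_n(1+\xi).$$

The first term on the right is at most $m\int_{|s|\le2/m}|\sigma^2_{t+s}-\sigma_t^2|\,ds$, where $t+s$ is restricted to $[0,1]$. By Minkowski's inequality its $L^p$ norm is at most $Km^{-\alpha}\le K\rho_n$. In the same way $\|\sigma^2-v\|_{L^p[1/n,1]}\le Kn^{-\alpha}$. Cell $0$ adds at most $c_+/k_1\le K\rho_n$ to $\Pi|\sigma^2-v|$.

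By the definition of $\hat V_n$, and because $\sigma^2\in\mathcal H$,

$$\|\hat V_n-\sigma^2\|_p\le2e^{c_+/2}\big(2\|\hat\varphi-e^{-\sigma^2/2}\|_p+1/n\big)\le K\{\epsilon_n+\rho_n(1+\|\xi\|_p)\}.$$

Finally, the exponential tails give $E\|\xi\|_p\le K\lambda_n$ and $P(\|\xi\|_\infty>3\log n)\le2n^{-2}$. □
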